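# Worst-Case Redundancy of Shaping Codes for Finite-State Channels With Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Li, Huang and Siegel showed that generalized Varn codes approach the minimum total cost of a noiseless finite-state channel as the block length $q$ grows. Their bound on the redundancy can be proportional to the number of states. We determine how far it can be improved when the number of states is unrestricted, assuming only that the out-degree is bounded and that the entropy rate of the maxentropic chain is bounded below. For a uniform i.i.d. source, the worst-case redundancy of the best code lies between $\log_2 q-2\log_2\log_2 q-O(1)$ and $\log_2 q+O(1)$ bits per codeword. The channel that gives the lower bound depends on $q$. For every fixed nonuniform i.i.d. source, the worst-case redundancy is only $\Theta(1)$. Thus ideal compression followed by shaping at a prescribed block length loses a logarithmic factor in worst-case excess cost. We also show that convergence cannot be uniform in the number of states when the expansion factor is prescribed.

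## I. Introduction

A shaping code represents data by channel sequences that are cheap to write. When the cost of a symbol depends on its neighbors, as it does in flash memory, the channel is described by a graph whose size can be exponential in the range of the interference. It is therefore useful to know whether the block length of a good code must grow with the graph.

The capacity of such channels was found by Shannon [3], and asymptotically optimal codes were given by Csiszár [4]. In [5], optimal codes are computed by an iterative algorithm. Liu, Li, Huang and Siegel [1], extending the memoryless theory of [2], distinguished two problems. The *type-I* problem is to minimize the average cost at a given expansion factor. The *type-II* problem is to minimize the cost per source symbol, or *total cost*. They proved an equivalence between the two, reduced general sources to uniform ones by a separation theorem, and introduced a generalized Varn code for uniform sources. Up to a vanishing term, its redundancy per codeword is at most the largest modified edge cost [1, Lemma 10].

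For memoryless channels, a bound in terms of the largest cost was proved in [6]. Golin and Li [7] replaced it by a bound that involves only the alphabet size and the two cheapest letters, and theirs is the closest earlier result to ours. Precise asymptotics are known for several problems in which the model is held fixed [8], [9]. We know of no earlier bound for the codes of [1] that is independent of the number of states.

In this paper, we consider channels of out-degree at most $d$ whose maxentropic chain has entropy rate at least $h$, where $0<h<\log_2 d$ is fixed. For each $q$ we take the best code on the worst such channel. Its redundancy per codeword is
$$
\begin{cases}
\log_2 q+O(\log\log q) & \text{for a uniform i.i.d. source,}\\
\Theta(1) & \text{for a fixed nonuniform i.i.d. source.}
\end{cases}
$$
The same holds for binary channels that allow every sequence and have costs in $[1,2]$. The uniform source, to which the separation theorem reduces all others, is thus the only one for which the worst-case excess cost is not $O(1/q)$.

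Our code is the Gilbert–Moore code [10] with a random offset. Randomizing an encoder so that its output follows a prescribed law is the idea of homophonic coding [11], and randomized interval encoders appear in [12]. The view of code design as optimization of a Markov chain is taken from [5]. The occupation estimate for nonuniform sources was suggested by Krylov's estimates for diffusions [13]. Our contributions are the state-independent analysis and the channels that match it.

Section II defines the channels and the redundancy. Section III reduces the construction of codes to a first-passage problem. Section IV proves the upper and lower bounds. Section V draws the consequences for the generalized Varn code, the equivalence theorem and the separation theorem.

## II. Noiseless Finite-State Costly Channel

### A. Maxentropic chain

Logarithms are to base 2 unless marked otherwise. Let $\mathcal H=(\mathcal V,\mathcal E)$ be a finite irreducible directed graph without parallel edges, with costs $w(e)\ge0$. We assume that $\mathcal H$ has no cost-0 cycle and is not a single cycle.

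Let $D(S)$ be the matrix with entry $2^{-Sw(e_{ij})}$ for each edge $e_{ij}$ and zeros elsewhere. Let $S^\star>0$ be the value at which its Perron root is 1, and let $(\rho_i)$ be the corresponding right eigenvector. The *maxentropic chain* takes edge $e_{ij}$ with probability $Q(e_{ij})=2^{-S^\star w(e_{ij})}\rho_j/\rho_i$. We denote its entropy rate by $h(\mathcal H)$. The *modified cost* of [1] is
$$
w'(e_{ij})=-\log Q(e_{ij})=S^\star w(e_{ij})+\log\rho_i-\log\rho_j. \tag{1}
$$
Every cycle has positive modified cost.

For $d\ge2$ and $0<h<\log d$, let $\mathcal C(d,h)$ be the class of channels with out-degree at most $d$ and $h(\mathcal H)\ge h$. We write $\kappa=d/h$.

**Example 1.** For $W\ge2$, let $\mathcal B(W)$ be the class of channels in which every state has exactly two outgoing edges and all costs lie in $[1,W]$. The flash memory channel of [1] is in $\mathcal B(4)$. So is every version of it with a longer interference window and costs in the same range. The row sums of $D(1/W)$ are at least 1, so $S^\star\ge1/W$. By (1), $h(\mathcal H)$ is $S^\star$ times the average cost of the maxentropic chain. Hence $\mathcal B(W)\subset\mathcal C(2,1/W)$.

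### B. Redundancy

The source is i.i.d. on $\mathcal X=\{\alpha_1,\dots,\alpha_u\}$, $u\ge2$, with probabilities $P_1\ge\dots\ge P_u>0$ and entropy $H$. A *codebook at $v$* maps $\mathcal X^q$ one-to-one onto a prefix-free set of paths starting at $v$. A *code* $\phi:\mathcal V\times\mathcal X^q\to\mathcal E^*$ consists of one codebook at each state. Each codeword begins where the previous one ended. The ending states form a Markov chain, and encoding starts at a recurrent state of this chain.

The total cost $T(\phi)$ is the long-run expected cost per source symbol. Its infimum over all block lengths is $T_{\min}=H/S^\star$ [1, Theorem 6]. We define the *redundancy* $R(\phi)$ by
$$
T(\phi)=T_{\min}\Big(1+\frac{R(\phi)}{qH}\Big). \tag{2}
$$
The eigenvector terms in (1) telescope, so $qH+R(\phi)$ is the mean modified cost of a codeword. For a channel $\mathcal H$ and a class $\mathcal C$, set
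$$
R_q(\mathcal H)=\inf_\phi R(\phi),\qquad R_q(\mathcal C)=\sup_{\mathcal H\in\mathcal C}R_q(\mathcal H),
$$
where $\phi$ ranges over codes of block length $q$.

## III. Finite-State Variable-Length Codes: A First-Passage Approach

### A. Dithered codebooks

Fix $\mathcal H\in\mathcal C(d,h)$ and a state $v$. As in arithmetic coding, give each path $y$ from $v$ a half-open subinterval of $[0,1)$ of length $2^{-w'(y)}$, so that the intervals of its one-edge extensions partition its own. Each $U\in[0,1)$ then determines an infinite path from $v$. If $U$ is uniform, this path is the maxentropic chain.

Partition $[0,1)$ also into intervals of lengths $P(x)$, $x\in\mathcal X^q$, with midpoints $a(x)$. Given $\theta\in[0,1)$, put
$$
U_x=a(x)+\theta \bmod 1,\qquad I(x)=1-\log P(x).
$$
Let $\phi_\theta(v,x)$ be the shortest prefix of the path of $U_x$ whose modified cost is at least $I(x)$.

**Lemma 1.** *Each $\phi_\theta(v,\cdot)$ is a codebook, and only finitely many codebooks arise in this way.*

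*Proof.* The interval of $\phi_\theta(v,x)$ contains $U_x$ and has length at most $P(x)/2$. For $x'\ne x$, the circular distance from $U_x$ to $U_{x'}$ is at least $(P(x)+P(x'))/2$. The interval therefore misses $U_{x'}$, so $\phi_\theta(v,x)$ is not a prefix of $\phi_\theta(v,x')$. Codeword lengths are bounded because cycles have positive modified cost. ∎

### B. Mean overshoot

Consider the encoder that draws a fresh uniform $\theta$ for each block. Start it at a state $v_0$ that is recurrent for its chain of ending states. Given the past and the current source word $x$, the point $U_x$ is uniform. By the strong Markov property, the codewords therefore have the same law as the segments produced in the following way.

Run the maxentropic chain $\mathbf E=E_1E_2\dots$ from $v_0$, and let $Z_t=\sum_{s\le t}w'(E_s)$. For $y>0$, let
$$
\omega(y)=\min\{Z_t:Z_t\ge y\}-y
$$
be the overshoot at level $y$. Let $I_1,I_2,\dots$ be i.i.d. copies of $I=I(X^q)$, *independent of* $\mathbf E$, with mean $\mu=qH+1$. Define the *boundaries* by $B_0=0$ and
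$$
B_k=B_{k-1}+I_k+O_k,\qquad O_k=\omega(B_{k-1}+I_k). \tag{3}
$$
The $k$th segment ends when $Z_t$ first reaches $B_k$.

The triples (starting state, source word, codeword) form a finite irreducible Markov chain. So there is a constant $\bar O$ such that, almost surely,
$$
\frac1N\sum_{k\le N}O_k\to\bar O,\qquad \frac{B_N}{N}\to\mu+\bar O. \tag{4}
$$

**Lemma 2.** $R_q(\mathcal H)\le1+\bar O$.

*Proof.* Form a Markov decision process on $\mathcal V$. The actions at $v$ are the codebooks of Lemma 1, and the cost of an action is its mean modified cost. The dithered encoder is a randomized policy with long-run average cost $\mu+\bar O$.

With finitely many states and actions, some deterministic stationary policy minimizes the long-run average cost from every state, among all randomized policies [14, Ch. 9]. This policy is a code. Its average cost from $v_0$ is a convex combination of the average costs of its recurrent classes. Starting in the best class gives $qH+R(\phi)\le\mu+\bar O$. ∎

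The parameters $d$ and $h$ will enter through one estimate. Let $t(\ell)$ be the first $t$ with $Z_t\ge\ell$, and put
$$
\Gamma(\ell)=\sum_{t\le t(\ell)}2^{w'(E_t)}.
$$
Given the current state, the mean of $2^{w'(E_t)}=1/Q(E_t)$ is the out-degree. Also $t(\ell)/\ell\to1/h(\mathcal H)$ almost surely. The ergodic theorem gives
$$
\lim_{\ell\to\infty}\Gamma(\ell)/\ell\le\kappa. \tag{5}
$$
The limit holds almost surely. It also holds in mean, since $t(\ell)/\ell$ is bounded for $\ell\ge1$ on a fixed channel.

## IV. Worst-Case Redundancy of Optimal Shaping Codes

### A. A bound for all sources

**Theorem 3.** *For every i.i.d. source and every $q\ge1$,*
$$
R_q(\mathcal C(d,h))\le\log\big(2\kappa(\mu+2\log(2\kappa\mu))\big)=\log q+O(1).
$$

*Proof.* The overshoot $O_k$ is at most the modified cost of the last edge of the $k$th codeword. Hence $\sum_{k\le N}2^{O_k}\le\Gamma(B_N)$. Jensen's inequality, (4) and (5) give
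$$
2^{\bar O}\le\kappa(\mu+\bar O). \tag{6}
$$
Since $\mu\ge1$ and $\log(1+x)\le1+x/2$ for $x\ge0$, it follows that $\bar O\le2\log(2\kappa\mu)$. Substitute this in the right side of (6) and apply Lemma 2. ∎

For example, every channel in $\mathcal B(4)$ has a code for blocks of 1024 uniform bits whose total cost is within $1.4\%$ of $T_{\min}$.

### B. Uniform sources

The logarithm in Theorem 3 is necessary, and its coefficient is correct.

**Theorem 4.** *Fix $d\ge2$, $0<h<\log d$ and a uniform source. For every large $q$, there is a channel $\mathcal H\in\mathcal C(d,h)$ with unit costs and $O(q\log q)$ states such that*
$$
R_q(\mathcal H)\ge\log q-2\log\log q-O(1).
$$
*The implied constants depend only on $d$, $h$ and $u$.*

The channel is divided into frames, each holding slightly more information than a source word. The boundaries of an efficient code would drift backward through the frames. We block the drift with a row of large symbols that is shifted forward from one frame to the next.

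*Proof. Step 1: the channel.* Put $b=q\log_d u$ and $\epsilon=(\log d)/h-1>0$. Define
$$
m=\lceil\log b\rceil+4,\qquad J=\lfloor\log_d(\epsilon b/m)\rfloor,\qquad F=\lfloor b+J-1-\log_d(16J)\rfloor. \tag{7}
$$
Take $q$ so large that $m\ge3$, $J\ge2$, $b\le F\le2b$, $(m+1)J\le F$ and $d^{mJ-b}\le1/(4b)$.

The channel letters are $0,\dots,d-1$. A *free letter* is unrestricted. A *pulse symbol* consists of $d^J$ letters, of which one is 1 (the pulse) and the rest are 0. Frame $k=0,1,2,\dots$ consists of, in order,

- $k\bmod J$ free letters,
- $m$ pulse symbols,
- $F-mJ-(k\bmod J)$ free letters.

Each frame has $\Lambda=F+m(d^J-J)$ letters and can be filled in $d^F$ ways.

A state records the time modulo $J\Lambda$, the last letter, and whether the current pulse symbol, if any, has had its pulse. The states that occur at positive times form an irreducible graph without parallel edges. It has out-degree at most $d$ and at most $2dJ\Lambda=O(q\log q)$ states. Give every edge cost 1. Since $\Lambda\le(1+\epsilon)F$,
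$$
h(\mathcal H)=S^\star=(F/\Lambda)\log d\ge h.
$$

Define the *advance* of a path by counting 1 for each free letter and $J$ for each pulse. The *position* is the total advance since time 0. Write it as $kF+x$ with $0\le x<F$. If $k'=k\bmod J$, then $x$ never lies in any of the open intervals
$$
\big(k'+iJ,\ k'+(i+1)J\big),\qquad 0\le i<m. \tag{8}
$$

*Step 2: few codewords have small advance.* Fix a state and an integer $t\ge0$. The paths of advance at most $t$ form a finite tree. A prefix-free set contains no more of these paths than the tree has leaves.

Describe a leaf by listing, in order, its free letters and the $J$ base-$d$ digits that locate each of its pulses. Two leaves first differ either at a free letter or inside a pulse symbol. In the second case one of them has its pulse there, so a pulse fits within the budget $t$. The other, being maximal, then has a pulse later in the same symbol. In both cases the descriptions disagree in some digit. They thus form a prefix-free set of $d$-ary strings of length at most $t$, and there are at most $d^t$ leaves.

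Now fix any codebook at this state, and let $z$ be the advance of a random codeword. There are $d^b$ equally likely codewords, so
$$
\Pr(z\le t)\le d^{t-b}. \tag{9}
$$
Put $s=F-z$. By (7) and (9), $\Pr(s\ge J-1+i)\le2^{-i}/(16J)$ for integers $i\ge0$. As $J\ge2$,
$$
\mathbb E\big[2^{s/J}\mathbf 1\{s\ge J-1\}\big]\le\frac{2}{16J}\sum_{i\ge0}2^{-i/2}\le\frac1{2J}. \tag{10}
$$

*Step 3: a drift inequality.* Let $g(x)=2^{2-x/J}$, and define the nondecreasing function
$$
\psi(kF+x)=k+1-\min\{1,g(x)\},\qquad 0\le x<F.
$$
Suppose the codeword starts at position $p=kF+x$. It ends at $p+z=(k+1)F+(x-s)$. We claim that
$$
\mathbb E\,\psi(p+z)\ge\psi(p)+1-1/F. \tag{11}
$$
First note that
$$
\psi(p+z)\ge k+2-g(x-s)=k+2-g(x)2^{s/J}. \tag{12}
$$
This is immediate if $x-s\ge0$. If $x-s<0$, it holds because $\psi(p+z)\ge k$ and $g(x-s)>4$. There are now three cases.

- *Case $2J<x<mJ$.* By (8), $x\equiv k\pmod J$. Hence $(x+1-J,\,x+1)$ is one of the excluded intervals of frame $k+1$, and either $s\le-1$ or $s\ge J-1$. By (10), $\mathbb E2^{s/J}\le2^{-1/J}+1/(2J)\le1$. Then (12) gives $\mathbb E\psi(p+z)\ge\psi(p)+1$.

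- *Case $x\ge mJ$.* By (10), $\mathbb E2^{s/J}\le3$. Then (12) gives $\mathbb E\psi(p+z)\ge\psi(p)+1-2g(x)$. Here $2g(x)\le2^{3-m}\le1/(2b)\le1/F$.

- *Case $x\le2J$.* Here $\psi(p)=k$. If $z\ge mJ$, monotonicity gives $\psi(p+z)\ge k+1-2^{2-m}\ge k+1-1/(4b)$. By (9), $z<mJ$ has probability at most $1/(4b)$, and $\psi(p+z)\ge k$ in any event. Hence $\mathbb E\psi(p+z)\ge k+1-1/(2b)$.

This proves (11).

*Step 4: the cost.* At time $n$ and position $p$, put $\beta=\Lambda\psi(p)-n$. Adding $J\Lambda$ to the time while keeping the state adds $JF$ to the position, so $\beta$ is a function of the state. By (11), a random codeword $Y$ of any codebook at any state $v$ satisfies
$$
\mathbb E\big[w(Y)+\beta(\mathrm{end}(Y))-\beta(v)\big]\ge\gamma,\qquad \gamma=\Lambda(1-1/F). \tag{13}
$$
Averaging over the stationary distribution of a code $\phi$ gives $qT(\phi)\ge\gamma$. Therefore
$$
R(\phi)\ge S^\star\gamma-qH=(F-1-b)\log d\ge\log b-\log m-\log J-O(1).
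$$
Since $b=\Theta(q)$ and $m,J=O(\log q)$, the theorem follows. ∎

**Remark 1.** Inequality (13) holds for every codebook. The lower bound therefore also applies to encoders that choose each codebook using the whole past and shared randomness.

The forbidden sequences in this construction can be replaced by sequences of moderately higher cost, at the expense of more states.

**Corollary 5.** *For a uniform source and fixed $W\ge2$,*
$$
\log q-2\log\log q-O(1)\le R_q(\mathcal B(W))\le\log q+O(1).
$$

*Proof.* The upper bound follows from Theorem 3 and Example 1. For the lower bound, take the channel $\mathcal H$ above with $d=2$ and $h=3/4$. For large $q$ we have $\gamma\le\frac43F\le\frac32b$.

Add a ladder with one vertex at level $n$ and two at each level $1,\dots,n-1$. Join each vertex at level $i\ge2$ to both vertices at level $i-1$. Add *exit* edges from each vertex at level 1 to two fixed states of $\mathcal H$. Add an *entry* edge from each state of out-degree one in $\mathcal H$ to the vertex at level $n$. All new edges have cost 2. The new channel is in $\mathcal B(2)$, and its $S^\star$ is at least that of $\mathcal H$. It suffices to show that (13) still holds.

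Let $\beta_0$ be the maximum of $|\beta|$ on $\mathcal H$, and set $\beta=i/2-n/4$ on level $i$. Call $w(y)+\beta(\mathrm{end}(y))-\beta(\mathrm{start}(y))$ the *reduced cost* of a path $y$. Ladder edges have reduced cost $3/2$. Entry and exit edges have reduced cost at least $n/4-\beta_0$. Paths inside $\mathcal H$ have reduced cost at least $-2\beta_0$.

For large $n$, a codeword containing an entry or exit edge thus has reduced cost at least $n/4-5\beta_0$. A codebook with such a codeword has mean reduced cost at least $u^{-q}(n/4-5\beta_0)-2\beta_0$, which exceeds $\gamma$ when $n$ is large enough. Every other codebook lies inside $\mathcal H$ or inside the ladder. In the first case (13) is already proved. In the second, Kraft's inequality shows that the mean length is at least $b$, so the mean reduced cost is at least $\frac32b\ge\gamma$. ∎

### C. Nonuniform sources

We return to the process of Section III and assume that $V=\mathrm{Var}(\log P(X))>0$. The thresholds $I_k$ now fluctuate by about $\sqrt q$. We show that this prevents any channel in the class from trapping the boundaries. Constants $c_0,c_1,\dots$ and $q_0$ depend only on the source.

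The nonuniform Berry–Esseen theorem [15] concerns the standardized sum of $q$ i.i.d. variables with positive variance and finite third moment. It states that the distribution function at $x$ differs from the standard normal one by at most $cq^{-1/2}(1+|x|)^{-3}$, where $c$ depends only on the law of the summands. Consequently, for all real $y$,
$$
\Pr(y<I\le y+1)\le\frac{c_1}{\sqrt q}\Big(1+\frac{|y-\mu|}{\sqrt q}\Big)^{-3}. \tag{14}
$$
Put $\sigma=\frac13\mathbb E|I-\mu|$. By the central limit theorem, $\sigma/\sqrt q$ has a positive finite limit. So for $q\ge q_0$,
$$
c_0\sqrt q\le\sigma\le\min_x I(x).
$$

Let $\ell=n\sigma$, and divide $[0,\ell)$ into cells $C_j=[j\sigma,(j+1)\sigma)$, $0\le j<n$. Each cell contains at most one boundary. Let $\nu_j$ be the conditional probability, given $\mathbf E$, that $C_j$ contains one. Let $N$ be the number of codewords that start below $\ell$.

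**Lemma 6.** *For $q\ge q_0$,*
$$
\sigma\,\mathbb E\sum_j\nu_j^2\le2\,\mathbb E\sum_{k\le N}\Big(\frac VH+O_k\Big)+\frac\mu4.
$$

*Proof.* Construct a second sequence $B'_k$ by (3), with the same $\mathbf E$ and independent thresholds. Then $\mathbb E\sum_j\nu_j^2$ is the expected number of cells visited by both sequences.

Regard the sequences as two walkers. At each step, move the one that is behind, choosing the first in a tie. Stop when both have reached $\ell$. The number of steps is bounded, and the steps are exactly the codewords of either sequence that start below $\ell$.

Suppose $B_k$ and $B'_{k'}$ share a cell. Consider the first step at which a walker leaves that cell, and say it leaves $B_k$. The other walker is then at or beyond $B_k$ and has not left $B'_{k'}$. Its earlier positions lie below the cell, so it is at $B'_{k'}$. Each shared cell thus gives a different step that starts with the walkers less than $\sigma$ apart.

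Let $G$ be the $\mu$-periodic function equal to $x(\mu-x)/\mu$ on $[0,\mu]$. It is even and 1-Lipschitz, with values in $[0,\mu/4]$. The function $G(x)+x^2/\mu$ is continuous and piecewise linear, and its slope increases by 2 at each multiple of $\mu$. Hence $G(x)+x^2/\mu-|x|$ is convex.

Let $\Delta$ be the position of the moving walker minus that of the other. The step changes it to $\Delta+I+O$, where $I$ is independent of $\mathbf E$ and of all earlier steps. With $\xi=I-\mu$,
$$
G(\Delta+I+O)\ge G(\Delta+\xi)-O.
$$
For fixed $\Delta$, Jensen's inequality applied to the convex function above gives
$$
\mathbb EG(\Delta+\xi)-G(\Delta)\ge\mathbb E|\Delta+\xi|-|\Delta|-\frac{qV}{\mu}\ge\sigma\mathbf 1\{|\Delta|<\sigma\}-\frac VH.
$$
The last inequality uses $\mathbb E|\Delta+\xi|\ge\max\{|\Delta|,\,3\sigma-|\Delta|\}$.

Sum over all steps and take expectations. Since $G$ is even, its increments telescope whichever walker moves, and their sum is at most $\mu/4$. ∎

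**Theorem 7.** *For every nonuniform i.i.d. source, there is a constant $c$, depending only on the source, such that for all $q$, $d$ and $h$,*
$$
R_q(\mathcal C(d,h))\le\log\kappa+2\log(1+\log\kappa)+c.
$$
*Moreover, $\inf_qR_q(\mathcal C)>0$ for each class $\mathcal C=\mathcal C(d,h)$ or $\mathcal B(W)$.*

*Proof. Upper bound.* Let $q\ge q_0$, and put
$$
\zeta_j=\sup_{x\in C_j}\mathbb E\big[2^{\omega(x+I)/2}\,\big|\,\mathbf E\big].
$$
By Jensen's inequality, $\zeta_j^2\le\sup_{x\in C_j}\mathbb E[2^{\omega(x+I)}\mid\mathbf E]$.

Cover $(Z_{t-1},Z_t]$ by the intervals $K_{t,i}=(Z_t-i,Z_t-i+1]$, $1\le i\le\lceil w'(E_t)\rceil$. Let $\ell'=\ell+\max_xI(x)$. For $0<y\le\ell'$,
$$
2^{\omega(y)}\le\sum_{t\le t(\ell')}\sum_i2^i\,\mathbf 1\{y\in K_{t,i}\}.
$$
For each $t$, we have $\sum_i2^i\le4\cdot2^{w'(E_t)}$. For each $K=K_{t,i}$, (14) and $\sigma\ge c_0\sqrt q$ give
$$
\sum_j\sup_{x\in C_j}\Pr(x+I\in K\mid\mathbf E)\le c_2/\sqrt q.
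$$
It follows that
$$
\sum_j\zeta_j^2\le4c_2\,\Gamma(\ell')/\sqrt q. \tag{15}
$$

Since $I_k$ is independent of $(\mathbf E,B_{k-1})$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\sum_{k\le N}2^{O_k/2}\le\mathbb E\sum_j\nu_j\zeta_j\le\Big(\mathbb E\sum_j\nu_j^2\Big)^{1/2}\Big(\mathbb E\sum_j\zeta_j^2\Big)^{1/2}. \tag{16}
$$
By Jensen's inequality, the left side is at least $(\mathbb EN)\,2^{\bar O_\ell/2}$, where $\bar O_\ell=\mathbb E\big[\sum_{k\le N}O_k\big]/\mathbb EN$.

Let $\ell\to\infty$ with the channel and $q$ fixed. By (4) and bounded convergence, $\bar O_\ell\to\bar O$ and $\ell/\mathbb EN\to\mu+\bar O$. Square (16), divide by $(\mathbb EN)^2$, and use Lemma 6, (15) and (5). We obtain
$$
2^{\bar O}\le\frac{8c_2}{\sigma\sqrt q}\Big(\frac VH+\bar O\Big)\kappa(\mu+\bar O)\le c_3\kappa(1+\bar O)^2. \tag{17}
$$
After enlarging $c_3$, (6) gives the same final bound for $q<q_0$. Since $2\log(1+x)\le3+x/2$ for $x\ge0$, we get $\bar O\le2\log(c_3\kappa)+6$. Substitute this in the right side of (17) and apply Lemma 2.

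*Lower bound.* Take the complete directed graph on $d$ vertices, with loops, and let the cost of an edge be a positive integer depending only on its destination. Then $\rho$ is constant, so every modified cost lies in $S^\star\mathbb Z$. We choose the costs so that $\log(P_1/P_u)$ has distance $\delta>0$ from $S^\star\mathbb Z$.

If $P_1/P_u$ is not a power of $d$, unit costs suffice. Otherwise use costs $k,\dots,k,k+1$. Then $r=2^{S^\star}$ satisfies $r^{k+1}=(d-1)r+1$. So $r$ is an algebraic unit, and no power of it equals the integer $P_1/P_u\ge2$. The entropy rate tends to $\log d$ as $k\to\infty$, so the channel is in $\mathcal C(d,h)$ for large $k$. When $d=2$, rescaling the costs puts it in $\mathcal B(2)$ without changing the redundancy.

For any codebook, set $t(x)=w'(\phi(v,x))+\log P(x)$. Kraft's inequality gives $\mathbb E2^{-t}\le1$. Hence $\mathbb Et\ge\mathbb E\eta(t)$, where $\eta(t)=t+(2^{-t}-1)\log e$ is convex, nonnegative and zero only at 0. For each $x'\in\mathcal X^{q-1}$, at least one of $\alpha_1x'$ and $\alpha_ux'$ has $|t|\ge\delta/2$. Therefore, for every $q$,
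$$
R(\phi)\ge P_u\min\{\eta(\delta/2),\eta(-\delta/2)\}>0.\qquad\blacksquare
$$

## V. Consequences for Shaping Code Design

### A. Generalized Varn Code

The generalized Varn code of [1] grows a tree from each state. It repeatedly expands the leaf of least modified cost until there are at least $u^q$ leaves, and then deletes the most expensive surplus leaves. This code does not satisfy the bound of Theorem 3.

**Example 2.** Take two *core* vertices $0,1$ with all four edges among them. Give each an edge into a common detour, a forced path that returns to $0$ after $n$ edges in all. With unit costs, the channel is in $\mathcal C(3,1)$. Core edges have modified cost $S^\star\ge1$, edges entering the detour have modified cost $nS^\star$, and forced edges have modified cost 0.

Let the source be uniform binary and let $n>q\ge2$. Once the tree has reached the core, only core leaves are expanded. After $j$ such expansions there are $2j+1$ leaves, of which $j$ enter the detour. The procedure stops at $j=2^{q-1}$ and deletes one leaf. Thus $2^{q-1}-1$ codewords of each codebook enter the detour, and
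$$
R(\phi)\ge n/4-q.
$$
For $n$ much larger than $q$, the bound $\max_ew'(e)$ of [1] therefore has the right order for that code. The optimal redundancy is at most $\log q+O(1)$ for all $n$.

### B. Equivalence Theorem

The *expansion factor* of a code is its mean codeword length divided by $q$. Its *average cost* is its long-run cost per edge. As in [1], let $A_{\min}(f)$ be the least mean cost of a stationary edge distribution whose conditional entropy is at least $H/f$.

The equivalence theorem of [1] obtains type-I codes from type-II codes for modified costs. One might therefore expect a block length independent of the number of states to suffice for the type-I problem too. It does not.

**Theorem 8.** *Let the source be uniform binary. For every $q$, there is a channel with out-degree at most 3, costs in $\{1,2\}$ and $O(q8^q)$ states such that $A_{\min}(2)\le3/2$, while every code of block length $q$ and expansion factor at most 3 has average cost 2.*

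*Proof.* Take the core of Example 2 and a vertex $v^*$ with a loop of cost 1. Add forced paths of $n=10q8^q$ edges from $0$ to $v^*$ and from $v^*$ to $0$. Call the first edge of each a *gate*. All edges except the loop at $v^*$ have cost 2. The distribution with mass $1/2$ on that loop and $1/8$ on each core edge shows that $A_{\min}(2)\le3/2$.

Consider the recurrent class of a code. Every codebook at $v^*$, or inside the path leading to it, uses a gate, because gate-free paths from such a state are prefixes of one another. So if no codeword of the class uses a gate, the loop at $v^*$ is never used and the average cost is 2.

Otherwise, from every state of the class, some three source words lead through a gate. One word suffices at $v^*$ or inside the path leading to it. Two suffice in the core, since a shortest route to a gate stays in the core and repeats no ending state. Three suffice inside the return path, since the first codeword either uses a gate or ends in the core.

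Each group of three blocks therefore contains a gate with probability at least $8^{-q}$. Each gate begins a forced path of $n$ edges. The expansion factor is then at least $n8^{-q}/(3q)>3$. ∎

### C. Separation Theorem

The separation theorem of [1] shows that compression followed by shaping attains $T_{\min}$ in the limit. Our bounds compare this cascade with direct shaping at finite length. We grant the cascade an *ideal* compressor, which emits i.i.d. uniform bits at rate exactly $H$.

**Corollary 9.** *Fix a nonuniform i.i.d. source and a class $\mathcal C=\mathcal C(d,h)$ or $\mathcal B(W)$. For every large $k$, there is a channel in $\mathcal C$ on which ideal compression, followed by any shaping code for blocks of $k$ bits, has*
$$
\frac{T}{T_{\min}}\ge1+\frac{\log k-2\log\log k-O(1)}{k}.
$$
*On every channel in $\mathcal C$, some code applied directly to the source, with at most $2^k$ codewords per state, has $T/T_{\min}\le1+O(1/k)$.*

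*Proof.* For the first statement, apply Theorem 4 or Corollary 5 to uniform bits and use (2). For the second, apply Theorem 7 with $q=\lfloor k/\log u\rfloor$. ∎

**Remark 2.** The logarithmic lower bounds concern a prescribed block length, and the channel depends on that length. They do not cover a designer who tunes the block length to the channel or parses the source into words of varying length. We also leave open the exact second-order term for uniform sources, where our bounds differ by $2\log\log q+O(1)$.
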